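\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{When does the Markov--Dobrushin condition alone make a nonlinear Markov chain ergodic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multistep ergodicity criteria for nonlinear Markov chains combine the $k$-step Markov--Dobrushin coefficient $\alpha_k$ with a bound on the sensitivity of the kernel to the measure. We ask how close to $1$ a single coefficient $\alpha_k$ must be to make the second hypothesis unnecessary. For finite chains whose kernel is affine in the measure, the threshold for $1-\alpha_k$ is $2^{-k+o(k)}$. The inequality $1-\alpha_k\le 2^{-k}/(150k\ln2)$ implies exponential ergodicity for any number of states, while for large $k$ there are non-ergodic chains with positive transition probabilities and $1-\alpha_k\le 2^{-k+6\sqrt{k\log_2k}}$. For interactions of $r$ particles the threshold is $r^{-k+o(k)}$. For affine kernels on a fixed number $d\ge3$ of states the threshold is polynomial: for large $k$ it lies between $c_dk^{-(2d-3)}$ and $C_d(\ln k/k)^{d-2}$.\newline
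Keywords: 60J10; nonlinear Markov chains; Markov--Dobrushin coefficient; ergodicity; quadratic stochastic operators
\end{abstract}

\section{Introduction}

The subject of this article is the convergence of a finite nonlinear Markov chain, whose laws evolve by $\mu_{n+1}=\mu_nP_{\mu_n}$, $\mu_0=\mu$. Its $k$-step kernel is $Q^k_\mu=P_{\mu_0}\cdots P_{\mu_{k-1}}$. Let $\alpha_k$ and $\lambda_k$ be the best constants in the Markov--Dobrushin inequality
\begin{equation}\label{MD}
\|Q^k_\mu(x,\cdot)-Q^k_\nu(y,\cdot)\|_{TV}\le2(1-\alpha_k),\qquad x,y\in E,\quad\mu,\nu\in\mathcal P(E),
\end{equation}
and in the Lipschitz inequality
\begin{equation}\label{Lip}
\|Q^k_\mu(x,\cdot)-Q^k_\nu(x,\cdot)\|_{TV}\le\lambda_k\|\mu-\nu\|_{TV},\qquad x\in E,\quad\mu,\nu\in\mathcal P(E).
\end{equation}
Butkovsky \cite{B} proved exponential ergodicity when $\lambda_1<\alpha_1$, and showed that $\alpha_1>0$ is not enough. Shchegolev \cite{S} proved that $\lambda_k<\alpha_k$ for any one $k$ suffices. The later criteria of Shchegolev and Veretennikov \cite{SV} and of Hsu \cite{H} also assume a small sensitivity to the measure.

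We ask whether a value of $\alpha_k$ close to $1$ can replace this assumption. For arbitrary Lipschitz kernels no value below $1$ can. The kernel $P_\mu(x,\{1\})=\min(\mu(\{1\}),\epsilon)$ on $\{0,1\}$ has $1-\alpha_k=\epsilon$ for all $k$ and infinitely many invariant measures. The example in \cite{S}, however, is affine in $\mu$, as is every kernel arising from pair interactions. For affine kernels $\alpha_1>1/2$ is known to be sufficient; this follows from Fasino and Tudisco \cite[(5.11) and Theorem 6.1]{FT}. We know of no earlier threshold of this kind for $k$ steps.

Let $\varepsilon_k$ be the infimum of $1-\alpha_k$ over all affine kernels on finite sets that are not exponentially ergodic. Our main result is
\[
\lim_{k\to\infty}\varepsilon_k^{1/k}=\tfrac12 .
\]
Thus the critical accuracy is, on the exponential scale, the reciprocal of the number of initial particles that can influence a given particle in $k$ steps. When the number of states is fixed, polynomial accuracy is enough, and the exponent must grow linearly with the number of states. We do not determine the subexponential factor in the first case or the exact exponent in the second. The sufficient conditions are in the spirit of Holley's theorem \cite{Ho} that fast enough polynomial convergence of an attractive spin system is in fact exponential. No monotonicity is assumed here.

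Section 2 proves the sufficient condition that is independent of the number of states, for interactions of any order. Section 3 constructs chains showing that its exponential rate is optimal. Section 4 gives both bounds for affine kernels on a fixed number of states.

\section{Rate of convergence estimate from one coefficient}

Let $E$ be a finite set. We write $\|h\|=\sum_x|h(x)|$, which agrees with $\|\cdot\|_{TV}$, and $e_x$ for the point mass at $x$. An \emph{$r$-ary rule}, $r\ge2$, is a map $p:E^r\to\mathcal P(E)$. It defines the \emph{kernel of order $r$}
\[
P_\mu(x,\cdot)=\sum_{y_1,\dots,y_{r-1}}p(x,y_1,\dots,y_{r-1};\cdot)\,\mu(y_1)\cdots\mu(y_{r-1})
\]
and the map $T\mu=\mu P_\mu$. So $T\mu$ is the law of the outcome of $p$ when its arguments are independent with law $\mu$. The kernels of order $2$ are exactly the affine ones: take $p(x,y;\cdot)=P_{e_y}(x,\cdot)$. The chain is \emph{ergodic} if $\mu_n=T^n\mu$ tends to the same measure $\pi$ for all $\mu$. It is \emph{exponentially ergodic} if $\sup_\mu\|\mu_n-\pi\|$ decays exponentially.

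Put $\delta_k=1-\alpha_k$. By \eqref{MD}, each matrix $Q^k_\mu$ multiplies the norm of a vector with zero sum by at most $\delta_k$. Convexity and the identity $\mu_k-\nu_k=(\mu-\nu)Q^k_\mu+\nu(Q^k_\mu-Q^k_\nu)$ give
\begin{equation}\label{basic}
\|\mu_k-\nu_k\|\le2\delta_k,\qquad\|\mu_k-\nu_k\|\le(\delta_k+\lambda_k)\|\mu-\nu\|.
\end{equation}
The second inequality is the contraction estimate of \cite{B,S}. Since $Q^n_\mu(x,\cdot)-\mu_n=(e_x-\mu)Q^n_\mu$, we also have
\begin{equation}\label{converse}
\delta_n\le2\delta_k^{\lfloor n/k\rfloor}+\tfrac12\sup_{\mu,\nu}\|\mu_n-\nu_n\|,\qquad n\ge k.
\end{equation}

We use the standard tree representation of the chain, see \cite{AB}. The vertices of the tree of depth $n$ are the words $v$ of length $|v|\le n$ over $\{0,\dots,r-1\}$. The leaves carry independent variables $X_v$ with law $\mu$. At each other vertex, $X_v$ is drawn from $p(X_{v0},\dots,X_{v(r-1)};\cdot)$ with independent randomness. Then $X_v$ has law $\mu_{n-|v|}$. If the variable at the leaf $0^n$ is replaced by a fixed state $x$, the root has law $Q^n_\mu(x,\cdot)$.

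\begin{theorem}[Ergodicity without a sensitivity assumption]\label{th1}
Let the kernel have order $r$ and let $k\ge1$. If $0<\delta_k\le1/2$, then
\begin{equation}\label{lambda}
\lambda_k\le15\,(r^k-1)\,\delta_k\ln(2/\delta_k).
\end{equation}
If
\begin{equation}\label{cond1}
1-\alpha_k\le\frac{r^{-k}}{150\,k\ln r},
\end{equation}
then there is a unique invariant measure $\pi$, and $\|\mu_n-\pi\|\le2\,(9/10)^{\lfloor n/k\rfloor}$ for all $\mu$ and $n$.
\end{theorem}

The entries of $Q^k_\mu$ are polynomials of degree at most $r^k-1$ in $\mu$. Markov's inequality for the derivative of a polynomial would give only a threshold of order $r^{-2k}$. The next lemma gains from the boundedness of the coefficients. A gain of this kind under a different coefficient constraint is due to Borwein and Erd\'elyi \cite{BE}.

\begin{lemma}\label{poly}
Let $N\ge1$ and $f(t)=\sum_{j=0}^Nb_j\binom Njt^j(1-t)^{N-j}$ with $|b_j|\le1$. If $|f|\le\epsilon$ on $[0,1]$, where $0<\epsilon\le1/e$, then $|f'(0)|\le2e^2N\epsilon\ln(1/\epsilon)$.
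\end{lemma}

\begin{proof}
Consider the entire function $g(z)=f(\sin^2(z/2))$. With $y=\operatorname{Im}z$,
\[
|g(z)|\le\bigl(|\sin(z/2)|^2+|\cos(z/2)|^2\bigr)^N=(\cosh y)^N\le e^{Ny^2/2}.
\]
Put $\ell=\ln(1/\epsilon)\ge1$ and $Y=\sqrt{2\ell/N}$. Then $|g|\le e^{-\ell}$ for $y=0$, and $|g|\le e^\ell$ for $|y|\le Y$. The three lines theorem gives $|g(z)|\le\epsilon e^{2\ell|y|/Y}$ for $|y|\le Y$. In particular $|g|\le e^2\epsilon$ on the circle $|z|=Y/\ell$. The coefficient of $z^2$ in $g$ is $f'(0)/4$, so Cauchy's estimate yields $|f'(0)|/4\le e^2\epsilon\ell^2/Y^2=e^2N\epsilon\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Put $N=r^k-1$. Fix $x\in E$ and $D\subset E$. Let $F(\mu)=Q^k_\mu(x,D)-c$, where $c$ is the midpoint of the range of $\mu\mapsto Q^k_\mu(x,D)$. By \eqref{MD}, $|F|\le\delta_k/2$ on $\mathcal P(E)$.

Let $\xi,\nu\in\mathcal P(E)$. In the tree representation, draw each of the $N$ free leaves from $\nu$ with probability $t$ and from $\xi$ otherwise. Conditioning on the number of leaves drawn from $\nu$ shows that $F((1-t)\xi+t\nu)$ has the form required in Lemma \ref{poly}. Hence the derivative of $F$ satisfies
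\[
|F'(\xi)(\nu-\xi)|\le e^2N\delta_k\ln(2/\delta_k).
\]
For $\mu,\mu'\in\mathcal P(E)$ write $\mu-\mu'=\frac12\|\mu-\mu'\|(\nu-\nu')$ with $\nu,\nu'\in\mathcal P(E)$. Use $\nu-\nu'=(\nu-\xi)-(\nu'-\xi)$ and integrate over $\xi$ in the segment from $\mu'$ to $\mu$. This gives
\[
|F(\mu)-F(\mu')|\le e^2N\delta_k\ln(2/\delta_k)\|\mu-\mu'\|.
\]
The total variation distance is twice the maximum over $D$, and $2e^2<15$. This proves \eqref{lambda}.

Now assume \eqref{cond1} and put $M=r^k\ge2$. If $\delta_k=0$, then $\lambda_k=0$. Otherwise, since $\delta\ln(2/\delta)$ increases on $(0,1/2]$ and $300M\ln M\le M^9$,
\[
\delta_k+\lambda_k\le15M\delta_k\ln(2/\delta_k)\le\frac{\ln(300M\ln M)}{10\ln M}\le\frac9{10}.
\]
By \eqref{basic}, $T^k$ is a contraction with a unique fixed point $\pi$. As $T\pi$ is also fixed by $T^k$, we have $T\pi=\pi$. Applying the contraction $\lfloor n/k\rfloor$ times to $\mu_{n\bmod k}$ and $\pi$ gives the estimate.
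\end{proof}

\section{An example of non-ergodic nonlinear Markov chain}

We now show that the factor $r^{-k}$ in \eqref{cond1} cannot be replaced by $b^{-k}$ for any $b<r$.

\begin{theorem}[Optimality of the exponential rate]\label{th2}
Let $r\ge2$. For all sufficiently large $k$ there is a kernel of order $r$, on a finite set depending on $k$, which has at least three invariant measures and satisfies
\begin{equation}\label{sharp}
1-\alpha_k<r^{-k+6\sqrt{k\log_rk}}.
\end{equation}
There is also a non-ergodic kernel of order $r$ that satisfies \eqref{sharp} and has $P_\mu(x,y)>0$ for all $\mu,x,y$.
\end{theorem}

Theorems \ref{th1} and \ref{th2} with $r=2$ give $\varepsilon_k^{1/k}\to1/2$.

The construction has two parts. First we find a rule with many arguments whose law becomes exactly stationary after $L$ steps, except for a sign carried by a very rare pair of states. That sign is never forgotten. The rule imitates, by rejection sampling, a killed linear chain conditioned to survive.

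\begin{lemma}\label{rare}
Let $L\ge1$, $N\ge3$ and $0<\rho<1$ satisfy $2(1-\rho)^N<\rho^{2L+1}$. On $S=\{+,-,1,\dots,L\}$ define probability measures $\xi[u]$, $0\le u\le1$, by
\[
\xi[u](+)=u\rho^L,\qquad\xi[u](-)=(1-u)\rho^L,\qquad\xi[u](j)=(1-\rho)\rho^{L-j}.
\]
There is an $N$-ary rule on $S$ whose map $\Phi:\mathcal P(S)\to\mathcal P(S)$ has the following properties.
\begin{enumerate}
\item[(a)] For every $\xi$, the measure $\Phi^L\xi$ is one of the $\xi[u]$.
\item[(b)] $\Phi\xi[u]=\xi[\phi(u)]$, where $\phi$ is non-decreasing and $\phi(1-u)=1-\phi(u)$. There is $u_*\in(1/2,1)$ with $\phi(u_*)=u_*$ and $\phi(u)>u$ on $(1/2,u_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the states $\pm$ level $0$ and the state $j$ level $j$. Let $q$ be the law of the level under $\xi[u]$; it does not depend on $u$. Define a substochastic matrix $R$ on the levels by
\[
R(0,0)=\rho,\qquad R(0,1)=1-\rho,\qquad R(j,j+1)=1\quad(1\le j<L),
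\]
with all other entries zero. Then $qR=\rho q$, $e_0R^L=q$, and $e_jR^L=0$ for $j\ge1$.

The rule takes the first argument whose level $j$ is less than $L$ and draws the level of the outcome from $R(j,\cdot)$. If all arguments have level $L$, it draws the level from $q$. An outcome of level $0$ also needs a sign. Let $Z$ be the number of arguments of level $0$. If $Z=0$, toss a fair coin. If $Z\in\{1,2\}$, copy the sign of the first such argument. If $Z\ge3$, take the majority sign of the first three.

The law $m$ of the level evolves autonomously, by
\[
m\mapsto\bigl(1+m(L)+\dots+m(L)^{N-1}\bigr)\,mR+m(L)^Nq .
\]
By induction, after $n$ steps it is a linear combination of $mR^n$ and $q$. For $n=L$ it is a probability vector proportional to $q$, so it equals $q$. This proves (a). For the same reason $q$ is fixed by this evolution.

Let the arguments have law $\xi[u]$, and condition on the outcome having level $0$, an event of probability $\rho^L$. The conditional probability of $Z=0$ is $f=(1-\rho)^N$. The conditional probability $a$ of $Z\ge3$ is at least $\rho^{3L}\rho/\rho^L$, by considering the case where the first three arguments have level $0$. Thus $a>2f$. Given all the levels, the signs of the arguments are independent and equal $+$ with probability $u$. Therefore
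\[
\phi(u)=\tfrac f2+(1-f-a)u+a(3u^2-2u^3)=u+\bigl(u-\tfrac12\bigr)\bigl(2au(1-u)-f\bigr).
\]
The first expression shows that $\phi$ is non-decreasing. The second gives the rest of (b), with $u_*$ the larger root of $2au(1-u)=f$.
\end{proof}

The second part replaces one step of an $N$-ary rule by $s$ steps of an $r$-ary rule, with $N$ not much smaller than $r^s$. Since the chain is homogeneous, $s$ such computations run at once in different phases. Correlations between them could remember the initial law. We remove these correlations by making different phases read disjoint parts of the tree.

A set $C$ of words of length $s\ge2$ is \emph{non-overlapping} if no nonempty proper suffix of a word of $C$ is a prefix of a word of $C$, the same word included.

\begin{lemma}\label{simulate}
Let $C\subset\{0,\dots,r-1\}^s$ be non-overlapping, with $|C|=N$. Let $\Psi$ be an $N$-ary rule on $S$, with map $\Phi$. Let $W$ be the set of words of length less than $s$, including the empty word $\varnothing$. There is a kernel of order $r$ on $E=S^W$ with the following properties, where $\xi_t$ denotes the law of the coordinate $\varnothing$ under $\mu_t$.
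\begin{enumerate}
\item[(a)] $\xi_{t+s}=\Phi\xi_t$ for all $\mu$ and $t\ge0$.
\item[(b)] $Q^n_\mu(x,\cdot)=\bigotimes_{w\in W}\xi_{n-|w|}$ for all $\mu$, $x$ and $n\ge2s$.
\item[(c)] If $\Phi\xi=\xi$, then $\xi^{\otimes W}$ is invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the arguments of $\Psi$ by $C$. Given $x_0,\dots,x_{r-1}\in E$, define the outcome $z\in E$ by
\[
z(iw)=x_i(w)\quad(|w|\le s-2),\qquad z(\varnothing)\sim\Psi\bigl((x_i(w))_{iw\in C}\bigr),
\]
where $i$ denotes a letter. Different coordinates of $z$ use disjoint sets of coordinates of the arguments. This proves (c).

In the tree of depth $n$ put $Y_v=X_v(\varnothing)$. Induction on $|w|$ gives $X_v(w)=Y_{vw}$ whenever $w\in W$ and $|vw|\le n$. So for $|v|\le n-s$ the variable $Y_v$ is obtained by applying $\Psi$ to $(Y_{vc})_{c\in C}$, with the randomness of the vertex $v$. These arguments come from disjoint subtrees and have law $\xi_{n-|v|-s}$. Taking $v=\varnothing$ proves (a).

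Let $n\ge2s$ and put $x$ at the leaf $0^n$. The state at the root is $(Y_w)_{w\in W}$. We claim that the subtrees rooted at the words $wc$, for $(w,c)\in W\times C$, are pairwise disjoint. Suppose that $wc$ is a prefix of $w'c'$. If $|w|=|w'|$, the two pairs coincide. Otherwise $0<|w'|-|w|<s$, and the last $s-|w'|+|w|$ letters of $c$ form a prefix of $c'$, which is excluded.

These subtrees contain no vertex of $W$. They also avoid the leaf $0^n$, because $0^s$ overlaps itself and so is not in $C$. Hence the variables $Y_w$, $w\in W$, are functions of disjoint families of independent variables and do not depend on $x$. The law of $Y_w$ is $\Phi\xi_{n-|w|-s}=\xi_{n-|w|}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $k$ be large, and put
\[
s=\bigl\lceil\sqrt{k\log_rk}\,\bigr\rceil,\qquad L=\lfloor k/s\rfloor-1,\qquad\ell=\lceil\log_r(2s)\rceil .
\]
We use a classical non-overlapping code, going back to Gilbert \cite{G}; see also \cite{Bl}. Let $C$ consist of the words $0^\ell1w1$ of length $s$ in which $w$ does not contain $0^\ell$. A nonempty proper suffix of such a word ends in $1$ and does not contain $0^\ell$. A prefix either consists of zeros or contains $0^\ell$. So $C$ is non-overlapping. The proportion of words $w$ containing $0^\ell$ is at most $sr^{-\ell}\le1/2$, and $r^\ell\le2rs$. Thus
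\[
\frac{r^{s-3}}{4s}\le N:=|C|\le r^s .
\]

Set $\rho=2k\ln r/N$. For large $k$ we have $\rho\le k^2r^{-s}<1$. Since $(2L+1)s\le2k$,
\[
2(1-\rho)^N\le2r^{-2k}\le2N^{-(2L+1)}<\rho^{2L+1}.
\]
Apply Lemma \ref{simulate} to the rule of Lemma \ref{rare}. The fixed points $1-u_*$, $1/2$ and $u_*$ of $\phi$ give three invariant measures.

For $w\in W$ we have $k-|w|\ge sL$. By part (a) of both lemmas, $\xi_{k-|w|}$ is one of the $\xi[u]$, whatever the initial law. Any two of these measures are at distance at most $2\rho^L$. The distance between product measures is at most the sum of the distances between their factors. So Lemma \ref{simulate}(b), together with $k-2s\le sL\le k$, gives
\[
\delta_k\le|W|\rho^L\le r^{s-sL}k^{2L}\le r^{-k+3s+2(k/s)\log_rk}\le r^{-k+5\sqrt{k\log_rk}+3}.
\]
This proves \eqref{sharp}.

It remains to make the kernel positive. Fix $u_0\in(1/2,u_*)$ and let
\[
\mathcal U_\pm=\{\mu\in\mathcal P(E):\ \xi_t(\pm)\ge u_0\rho^L\ \text{ for }sL\le t<sL+s\}.
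\]
These sets are compact, and each contains one of the invariant measures. They are disjoint because $\xi_t(+)+\xi_t(-)=\rho^L$ for $t\ge sL$. Replacing $\mu$ by $T^s\mu$ replaces $\xi_t$ by $\Phi\xi_t$. By Lemma \ref{rare}(b), this makes the defining inequalities strict. Hence $T^s$ maps each of $\mathcal U_\pm$ into its interior relative to $\mathcal P(E)$.

Mix the rule with the uniform distribution on $E$, with a small positive weight. By compactness and continuity, the inclusions $T^s\mathcal U_\pm\subset\mathcal U_\pm$ and the strict inequality \eqref{sharp} persist. Trajectories started in $\mathcal U_+$ and in $\mathcal U_-$ cannot have the same limit, so the new chain is not ergodic.
\end{proof}

\section{Chains with a fixed number of states}

The state spaces in Section 3 grow with $k$. This is unavoidable for affine kernels, since on a given state space a polynomial bound on one coefficient already forces exponential convergence.

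\begin{theorem}\label{th3}
Let the kernel be affine and $|E|=d\ge2$. If for some $k\ge1$
\begin{equation}\label{cond2}
1-\alpha_k<\tfrac1{512}(4k)^{-(2d-3)},
\end{equation}
then there is a unique invariant measure $\pi$, and $\|\mu_n-\pi\|\le\bigl(1-\frac1{4k}\bigr)^{n-k}$ for all $\mu$ and $n\ge k$.
\end{theorem}

Conversely, if the chain is exponentially ergodic and some $\alpha_j$ is positive, then $\delta_k$ decays exponentially by \eqref{converse}. So among affine kernels with some $\alpha_j>0$, exponential ergodicity is equivalent to \eqref{cond2} holding for some $k$.

\begin{proof}
Write $T\mu=B(\mu,\mu)$, where $B(g,h)=\sum_{x,y}g(x)h(y)p(x,y;\cdot)$ and $\|B(g,h)\|\le\|g\|\|h\|$. Brouwer's theorem provides an invariant measure $\pi$. Let $V$ be the $(d-1)$-dimensional space of complex vectors with zero sum. The operator $Ah=B(\pi,h)+B(h,\pi)$ acts on $V$ with $\|A\|\le2$. The deviations $h_n=\mu_n-\pi$ satisfy
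\begin{equation}\label{duhamel}
h_n=A^nh_0+\sum_{j<n}A^{n-1-j}B(h_j,h_j).
\end{equation}
By \eqref{basic}, $\|h_n\|\le2\delta_k$ for all $n\ge k$.

Let $\zeta_1,\dots,\zeta_{d-1}$ be the eigenvalues of $A$ and $\sigma\le2$ its spectral radius. Newton's interpolation formula and the Cayley--Hamilton theorem give
\[
A^n=\sum_{j=0}^{d-2}H_{n-j}(\zeta_1,\dots,\zeta_{j+1})\prod_{i=1}^j(A-\zeta_i).
\]
Here $H_{n-j}$ is the sum of the $\binom nj$ monomials of degree $n-j$, and terms with $j>n$ are omitted. Consequently
\begin{equation}\label{powers}
\|A^n\|\le\sum_{j=0}^{d-2}\binom nj4^j\sigma^{n-j}.
\end{equation}
Put $\tau=\max(1,\sigma)$ and $K=2(4k)^{d-2}$. Then $\|A^n\|\le K\tau^n$ for $n\le k$.

We first show that $\sigma^k<1/2$. Suppose not; then $\sigma^k\ge\tau^k/2$. Take a nonzero linear functional $\psi$ on $V$ with $\psi A=\zeta\psi$ and $|\zeta|=\sigma$. Normalize it so that the maximum of $|\psi|$ on real unit vectors of $V$ is $1$. This maximum is attained at an extreme point $(e_x-e_y)/2$. So there is a state $x$ with $|\psi(e_x-\pi)|\ge1$. Start the chain from
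\[
\mu=\pi+t(e_x-\pi),\qquad t=\frac{\tau^{-k}}{64kK^2}.
\]
Then $\|h_n\|\le4tK\tau^n$ for $n\le k$. Indeed, if this holds before time $n$, then \eqref{duhamel} gives
\[
\|h_n\|\le2tK\tau^n+16kK^3t^2\tau^{n+k}=\tfrac94tK\tau^n .
\]
Applying $\psi$ to \eqref{duhamel}, we get
\[
2\delta_k\ge|\psi(h_k)|\ge t\sigma^k-16kK^2t^2\tau^{2k}\ge\frac{t\tau^k}4=\frac{(4k)^{-(2d-3)}}{256},
\]
contrary to \eqref{cond2}.

Hence $\sigma<2^{-1/k}\le1-1/(2k)$. Put $\theta=1-1/(4k)$. By \eqref{powers},
\[
\Gamma:=\sum_{n\ge0}\|A^n\|\theta^{-n-1}\le\sum_{j=0}^{d-2}\frac{4^j}{(\theta-\sigma)^{j+1}}\le8k(16k)^{d-2}\le2(4k)^{2d-3}.
\]
Thus $2\delta_k\Gamma\le1/2$. For an arbitrary initial law let $u_n=\theta^{-n}\|h_{k+n}\|$. Apply \eqref{duhamel} from time $k$ and use $\|B(h_j,h_j)\|\le2\delta_k\|h_j\|$ for $j\ge k$. This gives
\[
u_n\le2\delta_k\Gamma\bigl(1+\max_{j<n}u_j\bigr),\qquad n\ge1.
\]
Since $u_0\le1$, induction gives $u_n\le1$ for all $n$. This is the stated estimate, and it implies uniqueness of $\pi$.
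\end{proof}

The exponent in \eqref{cond2} cannot be taken smaller than $d-2$.

\begin{theorem}\label{th4}
For each $d\ge3$ there is a constant $C_d$ such that, for all sufficiently large $k$, some affine kernel on $d$ states has at least two invariant measures and satisfies
\[
1-\alpha_k\le C_d\left(\frac{\ln k}k\right)^{d-2}.
\]
\end{theorem}

\begin{proof}
Throughout, $k$ is large in terms of $d$. Put $L=d-3$, $\gamma=20d\ln k/k$ and $\beta=\gamma^d$. The states are $+,-,1,\dots,L$, with levels as in Lemma \ref{rare}, and one more state $\partial$. Define a matrix $U$ on the levels by
\[
U(0,0)=1,\qquad U(j,j)=1-\gamma,\quad U(j-1,j)=\tfrac12\quad(1\le j\le L),
\]
with all other entries zero. The probability vector $q$ with $q(j)$ proportional to $(2\gamma)^{-j}$ satisfies $qU=q$ and $\frac12(2\gamma)^L\le q(0)\le(2\gamma)^L$.

For a pair of arguments, let $\bar U$ be the average of the rows of $U$ at the levels of those arguments that differ from $\partial$. Put $\bar U=0$ if both are $\partial$. The outcome has level $j$ with probability $\beta q(j)+\frac{1+\gamma}2\bar U(j)$. With the remaining probability, which is at least $1/5$, it is $\partial$. An outcome of level $0$ has sign $+$ exactly when at least one argument is $+$.

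Let $m_n$ be the vector of masses of the levels under $\mu_n$, and let $M_n$ be its sum. Then
\begin{equation}\label{levels}
m_{n+1}=\beta q+\kappa(M_n)\,m_nU,\qquad\kappa(M)=(1+\gamma)(1-M/2).
\end{equation}

\emph{Two invariant measures.} By the intermediate value theorem, $M=\beta+\kappa(M)M$ has a root $M_*\in[\gamma,3\gamma]$. The vector $M_*q$ is fixed by \eqref{levels}. Let the arguments have these level masses. Let $a_i$ be the conditional probability that exactly $i$ arguments have level $0$, given that the outcome has level $0$. Then
\[
a_0\le\beta/M_*\le\gamma^{d-1},\qquad a_2\ge M_*q(0)/2\ge\gamma^{d-2}/4>a_0 .
\]
The proportion $u$ of the sign $+$ within level $0$ evolves by $u\mapsto a_1u+a_2(2u-u^2)$. Its fixed points $0$ and $1-a_0/a_2$ give two invariant measures.

\emph{The profile of the levels.} For any initial law and $n\ge1$, \eqref{levels} gives
\[
m_n=G_nm_0U^n+b_nq,\qquad G_n=\prod_{i<n}\kappa(M_i),\qquad\beta G_n/2\le b_n\le1 .
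\]
Hence $G_n\le2/\beta$. The vector $w=m_0-(m_0(0)/q(0))q$ vanishes at level $0$, and $\|w\|\le2/q(0)$. On such vectors $U=(1-\gamma)I+J/2$, where $J$ is a shift with $J^L=0$. The binomial formula gives $\|wU^n\|\le(n+1)^Le^{-\gamma n}\|w\|$. The vector $m_n$ differs from a multiple of $q$ by $G_nwU^n$, so
\begin{equation}\label{profile}
\|m_n-M_nq\|\le2G_n\|wU^n\|\le\frac{8(n+1)^Le^{-\gamma n}}{\beta q(0)}\le\frac\beta4,\qquad k/2\le n\le k .
\end{equation}
The last step uses $e^{-\gamma n}\le k^{-10d}$ and $\gamma\ge1/k$.

\emph{The total mass.} Put $g(M)=\kappa(M)M$. By \eqref{levels} and \eqref{profile},
\[
0\le M_{n+1}-g(M_n)\le2\beta,\qquad k/2\le n\le k .
\]
The function $g$ increases on $[0,1]$, and $g(M)\ge(1+\gamma/3)\min(M,\gamma)$ there. Also $M_n\ge\beta$ for $n\ge1$, and $(1+\gamma/3)^{\lfloor k/5\rfloor}\ge k^d\ge1/\beta$. Therefore $M_n\ge\gamma$ for $3k/4\le n\le k$. With $\bar M=2\gamma/(1+\gamma)$ we have the identity
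\[
g(M)-\bar M=\bigl(1-(1+\gamma)M/2\bigr)(M-\bar M).
\]
Thus $|M_{n+1}-\bar M|\le(1-\gamma/2)|M_n-\bar M|+2\beta$ in this range of $n$, and
\[
|M_k-\bar M|\le(1-\gamma/2)^{\lfloor k/4\rfloor}+4\beta/\gamma\le5\gamma^{d-1}.
\]

Together with \eqref{profile}, this gives $\|m_k-\bar Mq\|\le6\gamma^{d-1}$ for every initial law. In particular $m_k(0)\le(2\gamma)^{d-2}+6\gamma^{d-1}$. The vector $m_k$ determines $\mu_k$ up to the division of $m_k(0)$ between the two signs. So $\sup_{\mu,\nu}\|\mu_k-\nu_k\|=O(\gamma^{d-2})$, with a constant depending only on $d$. Every transition leads to $\partial$ with probability at least $1/5$, so $\delta_1\le4/5$. Now \eqref{converse} gives $\delta_k\le2(4/5)^k+O(\gamma^{d-2})$, which is the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} D.~J. Aldous and A. Bandyopadhyay, A survey of max-type recursive distributional equations, \emph{Ann. Appl. Probab.} 15 (2005), 1047--1110.

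\bibitem{Bl} S.~R. Blackburn, Non-overlapping codes, \emph{IEEE Trans. Inform. Theory} 61 (2015), 4890--4894.

\bibitem{BE} P. Borwein and T. Erd\'elyi, Markov--Bernstein type inequalities under Littlewood-type coefficient constraints, \emph{Indag. Math. (N.S.)} 11 (2000), 159--172.

\bibitem{B} O.~A. Butkovsky, On ergodic properties of nonlinear Markov chains and stochastic McKean--Vlasov equations, \emph{Theory Probab. Appl.} 58 (2014), 661--674.

\bibitem{FT} D. Fasino and F. Tudisco, Ergodicity coefficients for higher-order stochastic processes, \emph{SIAM J. Math. Data Sci.} 2 (2020), 740--769; arXiv:1907.04841.

\bibitem{G} E.~N. Gilbert, Synchronization of binary messages, \emph{IRE Trans. Inform. Theory} 6 (1960), 470--477.

\bibitem{Ho} R. Holley, Possible rates of convergence in finite range, attractive spin systems, \emph{Contemp. Math.} 41 (1985), 215--234.

\bibitem{H} S.-P. Hsu, Cross-Sarymsakov conditions for ergodicity of nonlinear Markov chains, arXiv:2612.09423 (2026).

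\bibitem{S} A.~A. Shchegolev, A new rate of convergence estimate for homogeneous discrete-time nonlinear Markov chains, \emph{Random Oper. Stoch. Equ.} 30 (2022), 205--213; arXiv:2110.10306.

\bibitem{SV} A.~A. Shchegolev and A.~Yu. Veretennikov, On convergence rate bounds for a class of nonlinear Markov chains, arXiv:2209.12834 (2022).

\end{thebibliography}

\end{document}
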